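# Sharp Performance Bounds for Record Linkage with Anonymized Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage is often carried out after strings have been replaced by anonymous tokens, which hides the distortion law. The Kullback–Leibler (KL) bounds of Steorts, Barnes and Neiswanger treat that law as known, so they cannot register this loss. We bound the optimal misclassification rate from both sides when the law is unknown and has an arbitrary prior. We assume two databases that each list $N$ entities once, a fixed number of fields with $O(N)$ values, and an undistorted random blocking key. The bounds match up to a small change in the length of that key.

For equally frequent strings with diffuse symmetric distortion, we show that no method asymptotically beats exact matching of tokens below an explicit number of entities per dictionary word. This holds even when the clear strings can be linked with vanishing error. For one binary field under Hamming distance, the condition is a Kesten–Stigum threshold, and it is sharp when the block size is a small enough power of $N$. For one field made of families of spelling variants, we find the limiting error at all but countably many block-size exponents.

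## 1 Introduction

Record linkage decides which records in noisy databases describe the same entity. Steorts, Barnes and Neiswanger [18] used Fano's inequality to bound the probability of misclassification, for categorical fields and for the string model of [17]. They remarked that anonymizing strings into categories makes linkage harder, and they suggested conditional entropy as a route to tighter bounds.

We ask how much harder it becomes. Anonymization relabels strings by a secret bijection, which leaves the divergences in [18] unchanged. What the analyst loses is the knowledge of which tokens are near one another. Linked pairs would teach this, but the links are also unknown.

Theorem 1 resolves this circularity for two blocked databases with one record per entity. Score each set of true pairs by its log marginal likelihood ratio, and charge the logarithm of the block size for each pair. The optimal number of correct links is essentially the size of the best-scoring set.

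We then apply this to $M\asymp N$ equally frequent strings. Theorem 2 gives a condition under which exact matching is asymptotically optimal. For one binary field under Hamming distance, with distortion probability $\beta$ and steepness $c$, the condition is
$$\frac{2N}{M}\Big[2\beta(1-\beta)\tanh^2(c/2)+\beta^2\tanh^4(c/2)\Big]<1 .$$
Theorem 3 shows that the constant 1 cannot be raised for small blocks. Theorem 4 gives the error curve for families of variants.

These examples limit how far the approach of [18] can be improved. With small blocks, any lower bound that remains valid when the distortion law is revealed is at most $o(1)$. Below the thresholds, the true error tends to $1-(1-\beta)^2$.

### 1.1 Prior work

Johndrow, Lum and Dunson [12] proved impossibility results for microclustering. Thresholds for aligning databases with a known law appear in [6, 7]. Bakirtas and Erkip [3] showed that, with a fixed alphabet and some pre-linked records, ignorance of the law costs nothing asymptotically.

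The closest work is that of Wang and Hu [19], where ignorance does have a cost. For two Gaussian databases related by an unknown rotation, they find the threshold for almost exact recovery by comparing the divergence of the fully aligned data with $N\ln N$. That criterion corresponds to scoring only the set of all true pairs. We optimize over subsets, allow any prior on discrete laws, and obtain the error itself when recovery is partial.

Several tools are borrowed. Revealing a random number of samples to remove correlations is the pinning method [5, 15]. Reading an error from the slope of an entropy is familiar from coding theory [14]. The tree estimates follow [8, 10, 13], and their use on sparse graphs follows [16]. Balanced loads come from Hajek [11] and Anantharam and Salez [2].

Section 2 gives the models and Section 3 the general bounds. Section 4 treats two string distances. Sections 5 and 6 discuss the results and open questions. Two lemmas are proved in the appendices.

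## 2 Bayesian Record Linkage

### 2.1 Linkage with Unknown Distortion

Each of $N\ge16$ entities has one record in each of two databases. A record has $p$ fields, and field $\ell$ takes $M_\ell\le C_0N$ values. A parameter $\sigma$ is drawn from a known, arbitrary prior. Given $\sigma$, the pairs $\mathbf X_i=(X_i,X_i')$ are independent with a common law $P_\sigma$, under which the fields within a single record are independent. Both distortion models of [18] have this form once latent values are integrated out and string frequencies are treated as parameters.

Entity $i$ also has a *blocking key* $b_i$ of $k$ fair bits, independent of everything else and never distorted. The first database lists $(b_i,X_i)$. The second lists $(b_{\Lambda_j},X'_{\Lambda_j})$, where the linkage structure $\Lambda$ is a uniform permutation. The mean block size is $n_k=N2^{-k}$. The optimal misclassification rate is
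$$R_k=\min_{\hat\Lambda}\frac1N\sum_j\Pr(\hat\Lambda_j\ne\Lambda_j).$$
Entities are numbered by the first database, so there is no label switching.

### 2.2 Anonymized String Fields

Suppose that, in a given field, the two strings of an entity have the law
$$\Pr(W=w,W'=w')=\frac1M\big[s\,I(w=w')+(1-s)\Pi(w,w')\big],\tag{1}$$
where $\Pi$ is a symmetric stochastic matrix. We call a draw from the first component a *copy* and a draw from the second a *$\Pi$-pair*.

In the string model of [17, 18], a latent string $y$ is distorted with probability $\beta$. For equally frequent strings the distortion kernel is $F(y,w)\propto e^{-c\,d(w,y)}$. If $F$ is symmetric, then (1) holds with
$$s=(1-\beta)^2,\qquad(1-s)\Pi=2\beta(1-\beta)F+\beta^2F^2 .$$

The field is *anonymized* if we observe only the tokens $\sigma(W)$ and $\sigma(W')$, for one secret uniform permutation $\sigma$. The analyst knows $s$ and $\Pi$. Different fields are independent and use independent permutations.

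For anonymized fields we always fix $s<1$ and let $N\to\infty$ with
$$\frac{2(1-s)N}{M}\to\lambda\in(0,\infty),\qquad \pi_*:=\max_{w,w'}\Pi(w,w')\to0,\qquad n_k=N^{t+o(1)},\tag{2}$$
where $0<t<1$.

## 3 Performance Bounds

### 3.1 Matching Bounds under an Arbitrary Prior

Let $\alpha(x,x')$ be the product, over the $2p$ entries of $(x,x')$, of the relative frequency of that entry in its own field and database. For a partial matching $B$ between the databases, put
$$L(B)=\int\prod_{(x,x')\in B}\frac{P_\sigma(x,x')}{\alpha(x,x')}\;\Pr(d\sigma).$$
Identify a set $A$ of entities with its true pairs, and define
$$\psi(n)=\mathbb E\max_{A\subseteq[N]}\{\ln L(A)-|A|\ln n\},\qquad\psi_k=\psi(n_k).$$
A matching is *$k$-admissible* if each of its pairs agrees on the first $k$ bits of the blocking key.

**Theorem 1.** *There is a constant $C=C(p,C_0)$ such that the following hold for all integers $r\ge1$ and $2r\le k\le\log_2N-r$.*

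*i) The optimal rate satisfies*
$$R_k\ge1-\frac{\psi_{k+r}-\psi_k}{Nr\ln2}-\frac{C\ln\ln N}{r}.$$

*ii) Let $\hat B$ maximize $L(B)\,n_{k-r}^{-|B|}$ over $k$-admissible matchings. It makes at most $CN\ln\ln N/r$ false links in expectation. Its misclassification rate, counting unlinked records as errors, is at most*
$$1-\frac{\psi_{k-r}-\psi_{k-2r}}{Nr\ln2}+\frac{C\ln\ln N}{r}.$$

**Remark 1.** The slope of $\psi$ in $\ln n$ is minus the expected size of a maximizing set $A$. Both bounds therefore count the pairs in that set, at nearby block sizes.

The proof rests on a formula for the entropy of the data. Let $H_k$ be the conditional entropy of the fields of both databases, given their $k$-bit blocking keys. Put
$$H_*=-\mathbb E\sum_i\ln\alpha(\mathbf X_i),\qquad Z_k=\sum_{B\ k\text{-admissible}}L(B)\,n_k^{-|B|}.$$

**Lemma 1.** *For $0\le k\le\log_2N$, with constants depending only on $p$ and $C_0$,*
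$$\psi_k\le\mathbb E\ln Z_k\le H_*-H_k+O(N)\le\psi_k+O(N\ln\ln N).$$

The lemma is proved in Appendix A.

*Proof of Theorem 1.* We first prove (i). If $g$ entities fall into $2^k$ blocks of sizes $g_u$, then Stirling's bound and convexity give
$$\sum_u\ln g_u!\ge g\ln(g2^{-k}/e).\tag{3}$$
For $g=N$, the left side has expectation at most $N\ln(1+n_k)$ by Jensen's inequality. Given the blocking keys, $\Lambda$ is uniform over the permutations that respect them. Hence $H(\Lambda\mid\text{keys})=N\ln n_k+O(N)$ whenever $n_k\ge1$.

Extend each key by $r$ fresh bits $\zeta_i$, and put $\tilde\zeta_j=\zeta_{\Lambda_j}$. Then
$$H_k-H_{k+r}=H(\tilde\zeta\mid\zeta,\text{keys})-H(\tilde\zeta\mid\zeta,\text{keys},\text{fields}).$$
The first term equals the drop in $H(\Lambda\mid\text{keys})$ caused by the extension, which is $Nr\ln2+O(N)$. For the second, guess $\tilde\zeta_j$ by $\zeta_{\hat\Lambda_j}$, where $\hat\Lambda$ attains $R_k$. Fano's inequality for each $j$ bounds this term by $N\ln2+NR_kr\ln2$. Therefore
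$$(1-R_k)Nr\ln2\le H_k-H_{k+r}+O(N),$$
and Lemma 1 gives (i).

We now prove (ii). Write $w(B)=L(B)n_{k-r}^{-|B|}$, and let $\mathrm{fl}(B)$ count the false links of $B$. Condition on everything except the last $r$ bits of the keys.

Each false link requires two distinct entities to agree on those bits. These requirements form paths, and cycles of length at least two, so at least half of them are independent. A $(k-r)$-admissible matching is thus $k$-admissible with probability at most $2^{-r\,\mathrm{fl}(B)/2}$.

It follows that $w(\hat B)2^{r\,\mathrm{fl}(\hat B)/2}$ has conditional mean at most $Z_{k-r}$. True matchings are always admissible, so $\mathbb E\ln w(\hat B)\ge\psi_{k-r}$. Jensen's inequality and Lemma 1 give
$$\tfrac12r\ln2\;\mathbb E\,\mathrm{fl}(\hat B)\le\mathbb E\ln Z_{k-r}-\psi_{k-r}=O(N\ln\ln N).$$
Also $w(\hat B)2^{-r|\hat B|}\le Z_{k-2r}$, so
$$r\ln2\;\mathbb E|\hat B|\ge\psi_{k-r}-\psi_{k-2r}-O(N\ln\ln N).$$
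The number of correct links is $|\hat B|-\mathrm{fl}(\hat B)$, which proves (ii). ∎

The functions $\Psi_N(u)=\psi(N^u)/(N\ln N)$ are convex, uniformly bounded and 1-Lipschitz on $[0,1]$. By passing to subsequences, we may assume that they converge uniformly to some $\Psi$. Take $r=\lfloor\delta\log_2N\rfloor$ in Theorem 1, and let $N\to\infty$ and then $\delta\to0$. This gives the following.

**Corollary 1.** *If $\Psi_N\to\Psi$ and $n_k=N^{t+o(1)}$ with $0<t<1$, then every limit point of $1-R_k$ lies in $[-\Psi'(t+),\,-\Psi'(t-)]$.*

### 3.2 A Lower Bound for Anonymized Strings

Tokens are uniformly distributed. By (7) in Appendix A, replacing $\alpha$ with the uniform law changes $\psi$ by $O(N)$. We make this replacement here and in Section 4.

For one field, let $D_N=2N\ln M-H(\mathbf X_1,\dots,\mathbf X_N)$. This is the divergence of the correctly linked tokens from independent ones. With several fields, $\mathbb E\ln L([N])=\sum_\ell D_N^{(\ell)}$. Since $2^{-N}\sum_AL(A)$ is a density with respect to the uniform law, Gibbs' inequality gives
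$$\sum_\ell D_N^{(\ell)}\le\psi(1)\le\sum_\ell D^{(\ell)}_N+N\ln2.\tag{4}$$

Say that $\Pi$ *contracts by $\eta$* if $D(\nu\Pi\,\|\,\mathrm{unif})\le\eta\,D(\nu\,\|\,\mathrm{unif})$ for every law $\nu$. This always holds with $\eta=1$.

**Theorem 2.** *Suppose that all $p$ fields are anonymized and satisfy (1) and (2). Suppose that each $\Pi_\ell$ contracts by a constant $\eta_\ell$ with $\lambda_\ell\eta_\ell<1$. Then*
$$R_k\to\prod_\ell(1-s_\ell).$$
*This limit is attained by linking records of the same block that share a token.*

We use part (i) of the next lemma, which is proved in Appendix B.

**Lemma 2.** *Consider one anonymized field satisfying (1) and (2).*

*i) If $\Pi$ contracts by $\eta$ and $\lambda\eta<1$, then $D_N/(N\ln N)\to s$.*

*ii) In the Hamming model of Section 4.1 with $\chi>1$, we have $\liminf D_N/(N\ln N)>s$.*

*Proof of Theorem 2.* Let $A_0$ be the set of entities with a copy in some field, and put $\rho=1-\prod_\ell(1-s_\ell)$. A record shares a token with a wrong record of its block with probability at most $\sum_\ell n_k/M_\ell\to0$. So exact matching has error at most $1-\rho+o(1)$.

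By (4) and Lemma 2(i), $\Psi(0)=\sum_\ell s_\ell$. In $L(A_0)$, keep only the true mixture component of each pair in each field. A copy then contributes a factor $s_\ell M_\ell$. The $\Pi$-pairs of field $\ell$ contribute at least $(1-s_\ell)^N$ times their own marginal likelihood ratio. Given the components, the expected logarithm of that ratio is a KL divergence and is nonnegative.

Hence $\Psi(t)\ge\sum_\ell s_\ell-\rho t$. By convexity,
$$-\Psi'(t-)\le\frac{\Psi(0)-\Psi(t)}{t}\le\rho .$$
Corollary 1 completes the proof. ∎

## 4 Two String Distances

In this section there is one anonymized field, $\beta\in(0,1]$ is fixed, and (2) holds.

### 4.1 Hamming Distance

Let the dictionary consist of all binary strings of length $\log_2M$. Let $d$ be Hamming distance and fix $c>0$. Coding bits as signs, $F$ acts independently on coordinates with correlation $\phi=\tanh(c/2)$. Put
$$\chi=\lim\frac{2N}M\big[2\beta(1-\beta)\phi^2+\beta^2\phi^4\big].$$

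**Theorem 3.**

*i) If $\chi<1$, then $R_k\to1-(1-\beta)^2$ for every $t\in(0,1)$.*

*ii) If $\chi>1$, there is $\gamma>0$, not depending on $t$, such that $\limsup R_k\le1-(1-\beta)^2-\gamma+t$.*

*iii) With clear strings, the optimal error tends to 0 whenever $t<\phi^4/2$, whatever the value of $\chi$.*

*Proof.* A $\Pi$-pair has a random correlation $\vartheta$. It equals $\phi$ with probability $2\beta(1-\beta)/(1-s)$ and $\phi^2$ otherwise. The product channel with correlation $\vartheta$ contracts by $\vartheta^2$ in every dimension [1]. By convexity of KL divergence, $\Pi$ contracts by $\eta=\mathbb E\vartheta^2$, and $\lambda\eta=\chi$. Theorem 2 gives (i).

For (ii), Lemma 2(ii) and (4) give $\Psi(0)\ge s+\gamma$ for some $\gamma>0$. Also $\Psi(1)=0$, because $L(A)\le M^{|A|}$. Convexity and the Lipschitz bound give
$$-\Psi'(t+)\ge\frac{\Psi(t)}{1-t}\ge\Psi(t)\ge s+\gamma-t.$$
Now apply Corollary 1.

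For (iii), link each record to the nearest string in its block. With probability tending to one, the true partner has empirical correlation at least $\phi^2-o(1)$. By Hoeffding's inequality, an unrelated string reaches this level with probability at most $M^{-\phi^4/(2\ln2)+o(1)}$. A union bound over the block finishes the proof. ∎

### 4.2 Families of Spelling Variants

Let the dictionary consist of $K$ families of $m$ strings, where $m\to\infty$ and $K=N^{a+o(1)}$ with $0<a\le1$. Take $d=0$ within families and $d=\infty$ between them, as when names are compared by sound. Then $\Pi(w,\cdot)$ is uniform on the family of $w$. For $t<a$, clear strings can be linked with vanishing error, since $n_k/K\to0$.

In a finite graph, split one unit from each edge between its ends so as to minimize the sum of squared vertex totals. These totals are the *balanced loads* [11]. We use two results of [2, Theorems 1 and 3] on Erdős–Rényi graphs of mean degree $\lambda$:

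- The empirical law of the loads converges to the law of a variable $\xi$ with mean $\lambda/2$.
- The largest ratio of edges to vertices in a subgraph converges in probability to $\varrho(\lambda)=\operatorname{ess\,sup}\xi$.

The law of $\xi$ is determined by a fixed-point equation [2, Theorem 2].

**Theorem 4.** *Let $0<t<a$ and $\tau=a/(a-t)$.*

*i) If $\Pr(\xi=\tau)=0$, then*
$$R_k\to(1-s)\,\frac{\mathbb E[\xi\,I(\xi<\tau)]}{\mathbb E\xi}.$$

*ii) If $\varrho(\lambda)<\tau$, then $R_k\to1-s$. If $\varrho(\lambda)>\tau$, then $\limsup R_k<1-s$.*

*Proof.* We compute $\Psi(u)$ for $0<u<a$. Regard the true pairs as edges between tokens. A loop multiplies $L$ by $sM+(1-s)K$, whatever $\sigma$ is. There are $(s+o(1))N$ loops in expectation, so they contribute $s(1-u)$ to $\Psi(u)$.

Let $A$ be a set of other edges, touching $v$ vertices and forming $j$ components. Then $L(A)=((1-s)K)^{|A|}p_A$, where $p_A$ is the probability that a uniform permutation places each component inside one family. We have
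$$(eK)^{-v}\le p_A\le e^MK^{j-v}.$$
For the lower bound, require every vertex to receive its true family, and use $m(m-1)\cdots(m-i+1)\ge(m/e)^i$. For the upper bound, note that a uniform permutation is a uniform function conditioned on an event of probability at least $e^{-M}$.

Up to $o(N)$, the score $\ln L(A)/\ln N-u|A|$ therefore lies between
$$(a-u)|A|-av\qquad\text{and}\qquad(a-u)|A|-av+aj.$$
Tree components make negative contributions to both expressions and can be dropped. The remaining components contain disjoint cycles. For fixed $h$, the expected number of cycles of length at most $h$ is $O_h(K)=o(N)$, and at most $M/h$ longer cycles can be disjoint. So the term $aj$ changes the expected maximum by $o(N)$.

We are left with $\max_V\{(a-u)e(V)-a|V|\}$, where $e(V)$ counts the edges inside a vertex set $V$. The loads in $V$ sum to at least $e(V)$. Equality holds when $V$ consists of all vertices with load above some level, since no edge sends weight to its heavier end. The maximum therefore equals
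$$\sum_w\big((a-u)\,\mathrm{load}(w)-a\big)_+ .$$

After changing $o(N)$ edges in expectation, our graph is a union of $K$ independent Erdős–Rényi graphs on $m$ vertices with mean degree $\lambda$. Their loads converge in law and in first moment, and $M/N\to(1-s)/\mathbb E\xi$. Hence
$$\Psi(u)=s(1-u)+\frac{1-s}{\mathbb E\xi}\,\mathbb E\big((a-u)\xi-a\big)_+ .$$
Thus $-\Psi'(t+)=s+(1-s)\mathbb E[\xi I(\xi>\tau)]/\mathbb E\xi$, and $-\Psi'(t-)$ is the same with $\xi\ge\tau$. Corollary 1 gives both claims. ∎

**Remark 2.** In units of $\ln N$, each linked pair earns $a-t$, and each token whose family must be learned costs $a$. For integer $\tau$, the resulting boundary $\varrho(\lambda)=\tau$ is the orientability threshold of [4, 9].

## 5 Discussion of Results

In these models, the cost of anonymization depends on the number of entities per dictionary word. Below the thresholds, a linker of unlimited power gains asymptotically nothing from the string distance. Above them, and with small enough blocks, it recovers a positive fraction of the misspelled pairs without any training links.

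For a numerical example, take $\beta=0.6$ and $c=1$, the default values in the string experiments of [18]. The Hamming threshold is then $N/M\approx4.2$. Below it the anonymized error tends to $0.84$, while the clear error tends to zero for $t<0.02$. These are asymptotic statements, and the remainder in Theorem 1 decays slowly.

## 6 Future Directions

Our results need exactly two records per entity and a blocking key. We have not covered the variable cluster sizes allowed in [18]. The estimator $\hat B$ searches over all matchings, and we do not know whether an efficient method reaches the thresholds. For Hamming distance, the exact error when $\chi>1$ remains open, as does a sharp threshold for Levenshtein distance.

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

[2] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.*, 2016.

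[3] S. Bakirtas and E. Erkip. Distribution-agnostic database de-anonymization under synchronization errors. arXiv:2309.14484, 2023.

[4] J. Cain, P. Sanders and N. Wormald. The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation. *SODA*, 2007.

[5] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[6] D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. *ISIT*, 2018.

[7] O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[8] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[9] D. Fernholz and V. Ramachandran. The $k$-orientability thresholds for $G_{n,p}$. *SODA*, 2007.

[10] Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Comm. Math. Phys.*, 2023.

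[11] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory*, 1990.

[12] J. Johndrow, K. Lum and D. Dunson. Theoretical limits of record linkage and microclustering. arXiv:1703.04955; *Biometrika*, 2018.

[13] H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[14] C. Méasson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory*, 2008.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[16] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[17] R. C. Steorts. Entity resolution with empirically motivated priors. *Bayesian Anal.*, 2015.

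[18] R. C. Steorts, M. Barnes and W. Neiswanger. Performance bounds for graphical record linkage. *AISTATS*, 2017.

[19] R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029, 2026.

## A Derivation of Lemma 1

Write $n=n_k\ge1$. The first inequality holds because true matchings are admissible.

For the second, fix the blocking keys. Let $\mathbf x$ range over all field values of the two databases. Let $\bar\alpha(\mathbf x)$ be the product of the relative frequencies of all entries of $\mathbf x$, so that $H_*=-\mathbb E\ln\bar\alpha$.

In $\bar\alpha L(B)$, the frequencies of matched records cancel. If the remaining frequencies came from a fixed table, the expression would sum to one over $\mathbf x$. There are at most $\prod_\ell4^{N+M_\ell}$ tables, so $\sum_{\mathbf x}\bar\alpha L(B)\le e^{O(N)}$.

Moreover $\sum_Bn^{-|B|}\le\prod_i(1+N_i/n)$, where $N_i$ is the size of the block of $i$. The logarithm of this product has mean at most $N\ln3$. Gibbs' inequality now gives
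$$H_k\le-\mathbb E\ln(\bar\alpha Z_k)+\mathbb E\ln\sum_{\mathbf x}\bar\alpha Z_k\le H_*-\mathbb E\ln Z_k+O(N).$$

For the third inequality, we compare shuffling the records with hiding each true pair among independent decoys.

**Step 1: a reference law.** For each of the $2p$ field marginals $P$ of $P_\sigma$, on $M$ values say, record the numbers
$$\omega(v)=\min\{\lfloor-\log_2P(v)\rfloor,\lceil\log_2M\rceil\}.$$
The whole collection $\omega$ has entropy $O(N\ln\ln N)$. Since $P(v)\le2^{-\omega(v)}\le2P(v)+1/M$, normalizing $2^{-\omega(v)}$ gives a law $q$ with $P\le3q$ and $q\ge1/(6M)$.

Write $q(x,x')=q_1(x)q_2(x')$ for the product of these laws. The record marginals of $P_\sigma$ are at most $3^pq_1$ and $3^pq_2$.

For one field of one database, with observed values $v_i$ and relative frequencies $\alpha$, we have
$$\sum_i\frac{q(v_i)}{\alpha(v_i)}\le N,\qquad\mathbb E\frac{\alpha(v_i)}{q(v_i)}\le3\Big(1+\frac MN\Big).$$
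Using $|\ln z|\le z+1/z$, we obtain
$$\mathbb E\Delta=O(N),\qquad\text{where }\Delta=\sum_i\Big|\ln\frac{\alpha(\mathbf X_i)}{q(\mathbf X_i)}\Big|.\tag{7}$$
This used only $P\le3q$, so it also holds with uniform $q$ for anonymized fields.

Steps 2 and 3 are conditional on $\omega$. For an observation $\mathcal O$, let $D(\mathcal O)$ be its KL divergence from the law it would have if all pairs were independent draws from $q$. Conditional divergences are defined in the same way.

**Step 2: two views of a group.** Split the entities into $J=\lceil\ln^2N\rceil$ groups of nearly equal size. We use two observations of a group:

- Its *shuffled view* $\mathcal O$ consists of its two databases, with blocking keys.
- Its *list view* $\mathcal V$ gives one list of $\lceil n\rceil$ pairs for each entity. The true pair is at a uniform position, and the other entries are independent draws from $q$.

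We also reveal $T$ and $T$ extra linked pairs from $P_\sigma$. Here $T$ is uniform on $\{0,\dots,T_0-1\}$ and $T_0=\lceil N/\ln N\rceil$.

Fix a group, with pairs $\mathbf X_1,\dots,\mathbf X_g$. Let $\mathcal F$ consist of $T$, the extra pairs, and one prescribed view of each other group. We claim that
$$D(\mathcal O\mid\mathcal F)\le D(\mathcal V\mid\mathcal F)+O(g\ln J).\tag{8}$$

**Step 3: proof of (8).** Let $H^{(j)}$ be the entropy of a fresh pair, given the other groups' views and $j$ extra pairs. This sequence is nonnegative and nonincreasing, and $H^{(0)}=O(\ln N)$. By the chain rule and telescoping,
$$\Gamma:=gH(\mathbf X_1\mid\mathcal F)-H(\mathbf X_1,\dots,\mathbf X_g\mid\mathcal F)\le g\,\mathbb E\big(H^{(T)}-H^{(T+g)}\big)\le\frac{g^2H^{(0)}}{T_0}=O(g).$$

Let $f$ be the density of $\mathbf X_1$ given $\mathcal F$, with respect to $q$. Let $\pi$ be the shuffle of the group. Under the reference law, $\pi$ given $\mathcal O$ is uniform over permutations respecting the blocks. Expanding $D(\mathcal O,\pi\mid\mathcal F)$ in two ways gives
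$$D(\mathcal O\mid\mathcal F)=g\,\mathbb E\ln f(\mathbf X_1)+\Gamma+H(\pi\mid\mathcal O,\mathcal F)-\mathbb E\sum_u\ln g_u!.$$

To bound the entropy of $\pi$, guess the partner of each $X_i$ within its block, with probabilities proportional to $f(X_i,\cdot)$. For $i'\ne i$,
$$\mathbb E[f(X_i,X'_{i'})\mid\sigma,\mathcal F,\mathbf X_i]\le3^p\sum_{x'}q_2(x')f(X_i,x')\le9^p .$$
Put $n'=g2^{-k}$, which is of order $n/J$. Subadditivity and the inequalities of Gibbs and Jensen give
$$H(\pi\mid\mathcal O,\mathcal F)\le g\,\mathbb E\ln\big(1+9^pn'/f(\mathbf X_1)\big).$$
Together with (3), this yields
$$D(\mathcal O\mid\mathcal F)\le g\,\mathbb E\ln\big(9^p+f(\mathbf X_1)/n'\big)+O(g)\le g\,\mathbb E\ln_+\big(f(\mathbf X_1)/n\big)+O(g\ln J).$$

For the list view, the reference law is a product. So $D(\mathcal V\mid\mathcal F)$ is at least the sum of the divergences of the $g$ lists. The likelihood ratio of one list is the average of $f$ over its entries, which is at least $f(\mathbf X_1)/(2n)$. Under the true law, the negative part of any log likelihood ratio has mean at most $1/e$. Hence
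$$D(\mathcal V\mid\mathcal F)\ge g\,\mathbb E\ln_+\big(f(\mathbf X_1)/n\big)-2g,$$
and (8) follows.

**Step 4: conclusion.** The data can be generated from the shuffled views of all groups. Replace these by list views one at a time, using (8) and the chain rule. Then discard the extra pairs, at a cost of at most $T_0\max\ln(1/q)=O(N)$. We obtain
$$D(\text{data})\le D(\text{all lists})+O(N\ln\ln N).$$

Now average over $\omega$. The left side is at least $H_*-H_k-\mathbb E\Delta$. On the right, Jensen's inequality over the decoys gives
$$D(\text{all lists})\le\mathbb E\ln\int\prod_i\Big(1+\frac{P_{\sigma'}(\mathbf X_i)}{n\,q(\mathbf X_i)}\Big)\Pr(d\sigma'\mid\omega).$$
Expand the product over sets $A$, and use $\Pr(d\sigma'\mid\omega)\le\Pr(d\sigma')/\Pr(\omega)$. The last expression is then at most $\psi_k+N\ln2+\mathbb E\Delta+H(\omega)$. This proves the third inequality. ∎

## B Derivation of Lemma 2

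Let $I_i$ be the mutual information between the tokens of a fresh $\Pi$-pair, given the tokens of $i$ earlier $\Pi$-pairs. Each token is uniform given $\sigma$. So $I_i$ equals $2\ln M$ minus the conditional entropy of the pair. It is nondecreasing in $i$ and at most $\ln M$.

Revealing which pairs are copies changes entropy by $O(N)$, and copies are independent of $\sigma$. With $N'\sim\mathrm{Bin}(N,1-s)$, the chain rule gives
$$D_N=sN\ln M+\mathbb E\sum_{i<N'}I_i+O(N).\tag{9}$$
Let $I(\mu)$ be the mean of $I_i$ when $i$ is Poisson with mean $\mu M/2$. By monotonicity and concentration, up to errors $o(N\ln N)$,
$$\mathbb E\sum_{i<N'}I_i\le N\,I(\mu)\ \text{ if }\mu>\lambda,\qquad\mathbb E\sum_{i<N'}I_i\ge\frac{\lambda-\mu}4M\,I(\mu)\ \text{ if }\mu<\lambda.\tag{10}$$

The Poisson sample forms a multigraph $G$ on the strings. Its edge counts are independent Poisson variables with means $\mu\Pi(w,w')$, halved for loops. Let $(W,W')$ be the fresh pair.

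Compare $G$ with the branching process in which a string $w$ has Poisson$(\mu)$ children drawn from $\Pi(w,\cdot)$. Explorations to a fixed depth $h$, from one or both roots, can be coupled to agree unless the branching process repeats a string. This has probability $O_h(\pi_*)$. The same holds for two independent uniform roots.

We also use a continuity bound. Suppose that $U$ takes $M$ values and the law of $(U,\mathcal Z)$ changes by $\epsilon$ in total variation. Then $H(U\mid\mathcal Z)$ changes by at most $\epsilon\ln M+\ln2$. This follows by conditioning on whether an optimal coupling succeeds.

*Proof of (i).* Choose $\mu>\lambda$ with $\mu\eta<1$. Let $J_h$ be the information about the root carried by the shape of the tree and the strings of generation $h$. Given the root, the children's subtrees are independent. By contraction, each carries information at most $\eta J_{h-1}$. Thus $J_h\le\mu\eta J_{h-1}$, and so $J_h\le(\mu\eta)^h\ln M$.

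Call a vertex of $G$ *inner* if its distance from $W$ is less than $h$. Let $\mathcal B$ be the rooted graph of edges meeting inner vertices. Let $G_1$ be $\mathcal B$ with the inner strings erased, and let $G_2$ consist of the remaining edges of $G$. Coupling and continuity give
$$I(W;G_1)\le J_h+o(\ln M).$$

Given $\mathcal B$, the graph $G_2$ is distributed as $G$ conditioned to have no edges at the inner vertices. Its divergence from the law of $G$ is at most $\mu$ times the number of inner vertices. Therefore $I(W;G_2\mid G_1)\le I(\mathcal B;G_2)=O_h(1)$. By data processing,
$$I(W';G_1,G_2)\le I(W;G_1,G_2)\le J_h+o(\ln M).$$

From $(G_1,G_2)$, build a rooted graph $(G^\circ,W^\circ)$ by giving the erased vertices distinct unused strings according to a fixed rule. The triples $(G^\circ,W^\circ,W')$ and $(G,W,W')$ are isomorphic unless $W'$ is an old or new inner string. That event has probability $O_h(\pi_*)$. After uniform relabeling, their laws are therefore within $o(1)$ in total variation.

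If $W'$ were uniform and independent of $(G_1,G_2)$, its token would be uniform and independent of the relabeled $(G^\circ,W^\circ)$. Data processing for KL divergence, followed by continuity, thus gives
$$I(\mu)=\ln M-H\big(\sigma(W')\mid\sigma(G),\sigma(W)\big)\le I(W';G_1,G_2)+o(\ln M).$$
Letting $h\to\infty$ after $N\to\infty$ shows that $I(\mu)=o(\ln M)$. Now (9) and (10) prove (i). ∎

*Proof of (ii).* Put $\eta=\mathbb E\vartheta^2$, and choose $\mu<\lambda$ with $\mu\eta>1$. Reveal the correlation $\vartheta$ of every $\Pi$-pair. Also sample each token independently with probability $\epsilon$, and reveal its string.

This information has entropy at most $\epsilon M\ln M+O(N)$. So (9) holds as a lower bound after subtracting $\epsilon M\ln M$, with $I_i$ now also conditioned on the sample and the earlier correlations. Inequality (10) is unchanged. It suffices to show that $\liminf I(\mu)/\ln M$ has a positive lower bound that does not depend on $\epsilon$.

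Consider one coordinate $x_v\in\{\pm1\}$ in the branching process, with root $o$. Let $\vartheta(v)$ be the product of the correlations on the path from $o$ to $v$. Summing over the sampled vertices of generation $h$, put
$$S=\frac1{\epsilon(\mu\eta)^h}\sum_v\vartheta(v)x_v .$$
Then $\mathbb E[x_oS]=1$. Grouping pairs of vertices by the depth of their last common ancestor gives
$$\mathbb ES^2=\sum_{j<h}(\mu\eta)^{-j}+\frac1{\epsilon(\mu\eta)^h}\le C_1:=\frac{\mu\eta}{\mu\eta-1}+1,$$
once $h=h(\epsilon)$ is large enough.

Guess each root coordinate by its posterior mode, breaking ties fairly. Condition on the tree, its correlations and the set of sampled vertices. The guesses are then the root coordinates passed through independent binary symmetric channels, with a common correlation $\kappa\ge0$. If $\bar x$ is the posterior mean of $x_o$, the Cauchy–Schwarz inequality gives
$$\mathbb E\kappa=\mathbb E|\bar x|\ge\mathbb E\bar x^2\ge\frac{(\mathbb E[x_oS])^2}{\mathbb ES^2}\ge\frac1{C_1}.$$

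Apply this rule to the neighbourhoods of both fresh tokens, and put $\delta=\phi^2/(2C_1^2)$. In the branching process, the coordinatewise products of the two guesses are conditionally independent signs with mean $\vartheta\kappa\kappa'$. This mean lies in $[0,1]$ and has expectation at least $2\delta$. It is therefore at least $\delta$ with probability at least $\delta$. By the coupling and the law of large numbers, the average product exceeds $\delta/2$ with probability at least $\delta-o(1)$.

For independent uniform tokens, the products in the branching process are fair signs. The same event then has probability at most
$$\exp(-\delta^2\log_2M/8)+O_h(\pi_*).$$
Since $\pi_*\le((1+\phi)/2)^{\log_2M}$, this is eventually at most $M^{-\delta'}$, where $\delta'>0$ does not depend on $\epsilon$.

The quantity $I(\mu)$ is the KL divergence between these two experiments. Data processing gives $I(\mu)\ge(\delta\delta'-o(1))\ln M$. Taking $\epsilon<(\lambda-\mu)\delta\delta'/4$ proves (ii). ∎
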